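\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{assump}{Assumption}
\newtheorem{prob}{Problem}

\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathfrak{G}_n}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\w}{\mathrm{w}}
\newcommand{\y}{\mathrm{y}}

\begin{document}

\title{Network Identification for Identical Linear Agents with Rational Gains: Every Non-Uniform Input Indicates Almost Every Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
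An indication vector is a time-invariant input whose steady-state response reveals the graph of a diffusively coupled network. It is known that almost every input indicates every graph. We show that the two quantifiers can be exchanged for $n$ identical linear agents on an unweighted graph, provided that the ratio of self-gain to coupling gain is a fixed rational number and the outputs are measured exactly. For large $n$, every input whose entries are not all equal distinguishes all but an $n^{-1/7}$ fraction of the graphs from every other graph (for pure consensus, from every other connected graph). Hence one experiment that drives one agent and measures all agents determines almost every graph. So does one suitable experiment that drives all agents and measures one. It also follows that $2n-3$ effective resistances determine almost every graph, although order $n^2$ are needed in the worst case. The proof studies a finite abelian group formed by the fractional parts of steady-states.
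\end{abstract}

\section{Introduction}
The interaction graph of a multi-agent system is often unknown, while its response to external inputs can be observed. One of the simplest experiments is to apply a time-invariant input and record the steady-state. This yields $n$ numbers, whereas the graph has $\binom n2$ possible edges. Nevertheless, Sharf and Zelazo \cite{SZ} showed that for unweighted networks of known passive agents, one such experiment suffices. They called an input that separates all graphs an \emph{indication vector}, and gave two constructions. One is a random vector. The other, for linear agents with rational gains, consists of the powers of a large integer.

Both constructions drive every agent and rely on the arithmetic complexity of the input. Other steady-state methods use more data instead. The algorithm of \cite{SZ2} recovers weighted graphs from about $n$ experiments. All pairwise effective resistances, or all personalized PageRank vectors, also determine a graph \cite{Hoskins}. Bennett et al.\ \cite{Bennett} ask what a subquadratic number of resistances can reveal. They note that reconstruction needs $\Omega(n^2)$ of them in the worst case, and use fewer when a narrow tree decomposition or most of the adjacency matrix is given. Almost every graph is determined by its walk matrix \cite{OT,LS} and by its generalized spectrum \cite{Xiang}, but these data describe a response at all frequencies, and a steady-state describes it at one. For partial differential equations, random inputs can reduce the number of experiments \cite{Single}, and nonlinearity can reduce the number of sensors \cite{ST}.

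We ask whether the input has to be designed at all. We find that it does not, because a typical graph supplies the required complexity by itself. For identical linear agents with a fixed rational gain ratio, unweighted graphs, exact measurements and large $n$, we prove the following.
\begin{itemize}
\item[i)] Every input with two unequal entries identifies all but an $n^{-1/7}$ fraction of the graphs. This includes a unit input at one agent. The remaining inputs identify no graph.
\item[ii)] Under inputs of the two kinds used in \cite{SZ}, the steady-state of one prescribed agent determines almost every graph.
\item[iii)] A fixed set of $2n-3$ effective resistances determines almost every graph. This number is optimal up to a factor $O(\log n)$.
\end{itemize}

The proof uses a relative of the sandpile group. Nguyen and Wood \cite{NW} found the limiting probability that the sandpile group of a random graph is cyclic. We need much less about the isomorphism type of our group, but we must control how it pairs with an arbitrary prescribed vector. Our proofs are self-contained and borrow several ideas. Reshuffling neighborhoods, and restricting attention to primes that divide an already exposed determinant, come from \cite{NW,NW2}. Our counting lemma adapts the Fourier method of Hal\'asz \cite{Halasz} and the counting and container arguments of \cite{FJLS,CMMM}. Maximal dissociated sets are used as in \cite{TV}. The link between toggling an edge and generating the sandpile group appears in \cite{Two}.

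Section \ref{sec.back} recalls the steady-state framework, and Section \ref{sec.prob} states the problems. Section \ref{sec.arith} develops the arithmetic tools, which Section \ref{sec.main} applies to network detection. Section \ref{sec.case} works out an example. The probabilistic estimates behind Proposition \ref{prop.typical} are in the appendix.

\paragraph*{Notations}
Graphs are simple and undirected, with vertex set $\V=\{1,\dots,n\}$. A graph $\G$ has Laplacian $L=L_\G$ and edge indicators $\chi_{ij}\in\{0,1\}$. A \emph{random graph} is drawn uniformly from all $2^{\binom n2}$ graphs. We write $e_i$ for the standard basis vectors, $\one$ for the all-ones vector, $\dagger$ for the pseudoinverse, and $\Z_q=\Z/q\Z$. A vector is \emph{constant} if all its entries are equal. Its \emph{multiplicity} is the largest number of its entries that share one value. The letter $p$ denotes a prime, logarithms are natural, and $\EE[Y;A]=\EE[Y1_A]$.

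\section{Steady-States and Indication Vectors}\label{sec.back}
Consider identical agents with steady-state input-output relation $k$, coupled along the edges of $\G$ by an odd increasing function $g$, and driven by a time-invariant input $\w\in\R^n$. Under the passivity assumptions of \cite{BZA,SZ}, the outputs converge to a solution of
\begin{align}\label{eq.nonlinear}
k^{-1}(\y_i)+\sum_j\chi_{ij}\,g(\y_i-\y_j)=\w_i,\qquad i\in\V .
\end{align}
The basic linear case is
\begin{align}\label{eq.system}
\dot y_i=-ay_i+b\sum_j\chi_{ij}(y_j-y_i)+\w_i ,
\end{align}
with $a\ge0$ and $b>0$. Let $\GG$ consist of all graphs on $\V$ if $a>0$, and of the connected ones if $a=0$. For $\G\in\GG$, the steady-state output is
\[
\y_\G=X_\G\w,\qquad X_\G=(aI+bL_\G)^\dagger .
\]
When $a=0$, this is the limit of the deviation of the outputs from their mean. In both cases,
\begin{align}\label{eq.linear}
(aI+bL_\G)\y_\G=\hat\w ,
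\end{align}
where $\hat\w=\w$ if $a>0$, and $\hat\w$ is the orthogonal projection of $\w$ on $\one^\perp$ if $a=0$.

\begin{defn}
The input $\w$ \emph{indicates} the graph $\G\in\GG$ if $\y_\HH\ne\y_\G$ for every other $\HH\in\GG$.
\end{defn}

An indication vector in the sense of \cite{SZ} is an input that indicates every graph. Even when we take $\G$ to be random, the competitor $\HH$ ranges over all of $\GG$.

\section{Motivation and Problem Formulation}\label{sec.prob}
We work under a rationality assumption like that of \cite{SZ}.

\begin{assump}\label{as}
The network has the form \eqref{eq.system}, and $a/b$ is a rational number that does not depend on $n$.
\end{assump}

A common factor of $a$ and $b$ only rescales the outputs. We therefore take $a,b$ to be coprime integers, so $b=1$ if $a=0$. From now on $n$ is sufficiently large in terms of $a,b$, and implied constants depend only on $a,b$.

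There are two evident obstructions to identification. First, a \emph{uniform} input $\w\in\R\one$ gives the same output for all graphs. Second, suppose $\w_i=\w_j$ for some $i\ne j$. In the complete graph $\y_i=\y_j$ by symmetry, so deleting the edge $\{i,j\}$ changes nothing. In particular, $e_1$ is not an indication vector. The second obstruction, however, uses a very special graph.

\begin{prob}\label{prob.input}
Determine which inputs indicate almost every graph. Is it enough to drive one agent?
\end{prob}

In the algorithm of \cite{SZ} for linear agents, agent $i$ reads the $i$-th row of $X_\G$ from its own output. The rows are then collected and the matrix is inverted. This suggests a second question.

\begin{prob}\label{prob.sensor}
Can an agent determine the whole graph from its own steady-state, without receiving the other rows?
\end{prob}

For arbitrary real edge weights, both tasks are impossible, as $n$ numbers would have to determine $\binom n2$ weights through linear equations. A solution must use the integrality of $L_\G$.

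\section{The Arithmetic of Steady-States}\label{sec.arith}
This section attaches a finite group to the network. We will see that a false neighborhood consistent with the data produces an element of large order in a certain subgroup. We will also see that this subgroup rarely has such elements. The relevant scales are
\[
\ell=\lceil\log n\rceil,\qquad \mu=\lceil n^{0.35}\rceil,\qquad Q=\exp(\sqrt n/\ell).
\]

\subsection{The Residue Group}
For $\G\in\GG$, let
\[
M=M_\G=aI+bL_\G+\one\one^T .
\]
This is a positive definite integer matrix. It satisfies $M\one=(a+n)\one$, and $M^{-1}=X_\G$ on $\one^\perp$. Its eigenvalues are at most $a+bn$, so
\begin{align}\label{eq.det}
\det M\le n^{2n},\qquad |(\operatorname{adj}M)_{ij}|\le n^{2n}.
\end{align}

\begin{defn}
The \emph{residue group} of $\G$ is
\[
\Gamma=\{z\in(\Q/\Z)^n: Mz=0\}=M^{-1}\Z^n/\Z^n .
\]
The \emph{spread} of $z\in\Gamma$ is the order of the cyclic subgroup of $\Q/\Z$ generated by the differences $z_i-z_j$.
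\end{defn}

The spread of $z$ divides its order, and $|\Gamma|=\det M$. Write $\Gamma\cong\Z_{s_1}\oplus\dots\oplus\Z_{s_n}$ with $s_n\mid\dots\mid s_2\mid s_1$, and put $\Delta=s_2\cdots s_n$. For each graph, fix $\zeta\in\Z^n$ such that $\zeta/s_1$ generates the first summand. For $v\in\Z^n$, define
\[
K_v=\{z\in\Gamma: v^Tz=0\},\qquad \gamma_v=\gcd(s_1,v^T\zeta).
\]

\begin{lem}\label{lem.K}
Every element of $K_v$ has order dividing $s_2\gamma_v$, and $|K_v|\le\gamma_v\Delta$.
\end{lem}
\begin{proof}
The first summand meets $K_v$ in a group of order $\gamma_v$, and this group contains $s_2z$ for each $z\in K_v$. This proves the first claim. The image of $z\mapsto v^Tz$ contains an element of order $s_1/\gamma_v$, which proves the second.
\end{proof}

\subsection{Typical Graphs and False Neighborhoods}

\begin{defn}
A graph is \emph{typical} if the following hold.
\begin{itemize}
\item[T1)] Any two vertices have at least $n/5$ common neighbors. In particular, the graph lies in $\GG$.
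\item[T2)] No $z\in\Gamma$ with spread in $[2,Q]$ has $0.9n$ or more entries within distance $1/20$ of zero.
\item[T3)] Every $z\in\Gamma$ whose order $t$ is a prime power has multiplicity at most $\mu+8n\gcd(t,a+n)/t$.
\end{itemize}
\end{defn}

\begin{prop}\label{prop.typical}
A random graph is typical with probability at least $1-n^{-2}$.
\end{prop}

We prove this in the appendix.

\begin{prop}\label{prop.short}
Let $\G$ be typical and $i\in\V$. Let $S\subseteq\V\setminus\{i\}$ differ from the neighborhood of $i$, with $S\neq\emptyset$ if $a=0$. Put
\begin{align}\label{eq.u}
u=\sum_{j\in S}(e_i-e_j)-Le_i,\qquad z=M^{-1}u .
\end{align}
Then the class of $z$ in $\Gamma$ has order larger than $Q$.
\end{prop}
\begin{proof}
Let $x\perp\one$ be an eigenvector of $L$ with eigenvalue $\lambda$, largest entry $x_j$ and smallest entry $x_k$. By T1,
\begin{align*}
\lambda(x_j-x_k)&=\sum_l\chi_{jl}(x_j-x_l)+\sum_l\chi_{kl}(x_l-x_k)\\
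&\ge \tfrac n5(x_j-x_k).
\end{align*}
Thus the eigenvalues of $M$ on $\one^\perp$ are at least $n/5$. We have $0\ne u\perp\one$, $|u_j|\le1$ for $j\ne i$, and $\|u\|\le n$. Hence $z\perp\one$ and $\|z\|\le5$, so all but at most $10^4$ entries of $z$ lie in $[-1/20,1/20]$. By T2, it remains to exclude spread $1$.

Suppose that the entries of $z$ differ by integers. Those in $[-1/20,1/20]$ then share a value $c$. The integer vector $\xi=z-c\one$ has at most $10^4$ nonzero entries, each of absolute value at most $5$. Since $u=az+bL\xi$,
\[
u_j=b\deg(j)\,\xi_j+O(1).
\]
All degrees are at least $n/5$, so $\xi_j=0$ for $j\ne i$. Therefore $z=\alpha(e_i-\one/n)$ for an integer $\alpha$ with $1\le|\alpha|\le5$, and
\[
\chi_{ij}-1_{j\in S}=u_j=-\alpha a/n-\alpha b\chi_{ij},\qquad j\ne i .
\]
If $a>0$, the right-hand side is not an integer. If $a=0$, then $1_{j\in S}=(1+\alpha)\chi_{ij}$, which forces $\alpha=-1$ and $S=\emptyset$. Both cases are contradictions.
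\end{proof}

\subsection{Relabeling the Agents}
We next bound the factor $\gamma_v$ in Lemma \ref{lem.K}. Call $v\in\Z^n$ \emph{reduced} if it is non-constant modulo every prime. Let $\pi$ be a uniformly random permutation of $\V$, and let $\pi v$ be the vector with $(\pi v)_{\pi(i)}=v_i$.

\begin{lem}\label{lem.perm}
Let $v$ be reduced and $h\ge1$. If $x\in\Z^n$ has multiplicity at most $\nu$ modulo $p^h$, then
\[
\PP\big(p^{2h-1}\text{ divides }(\pi v)^Tx\big)\le 3\nu/n .
\]
\end{lem}
\begin{proof}
Let $k=\lceil\log_2n\rceil$. Take a maximal family of disjoint pairs $(i_s,j_s)$ with $c_s=v_{i_s}-v_{j_s}\not\equiv0\pmod{p^h}$.

Suppose first that there are fewer than $2k$ pairs. Then $v$ takes a single value $c$ modulo $p^h$ on a set $I$ of at least $n/2$ indices. Choose $i_0$ with $v_{i_0}\not\equiv c\pmod p$, and condition on $\pi$ outside $I\cup\{i_0\}$. Modulo $p^h$, the sum $(\pi v)^Tx$ is now a fixed number plus $(v_{i_0}-c)x_{\pi(i_0)}$. It vanishes with probability at most $2\nu/n$.

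Otherwise, keep $2k$ pairs. Swapping the values of $\pi$ within each pair according to independent fair bits $\epsilon_s$ preserves the distribution of $\pi$. It adds $\sum_s\epsilon_sd_s$ to the sum, where
\[
d_s=c_s(x_{\pi(j_s)}-x_{\pi(i_s)})\in\Z_{p^{2h-1}} .
\]
As $p^h\nmid c_s$, the value of $d_s$ determines $x_{\pi(j_s)}-x_{\pi(i_s)}$ modulo $p^h$. So, given $\pi$ on the earlier pairs, $d_s$ takes each value with probability at most $2\nu/n$.

Let $f_s$ be the probability mass function of $\epsilon_1d_1+\dots+\epsilon_sd_s$ given $\pi$, and let $\tau_d$ denote translation by $d$. Then
\[
\|f_s\|^2=\tfrac12\|f_{s-1}\|^2+\tfrac12\langle f_{s-1},\tau_{d_s}f_{s-1}\rangle .
\]
Since $\sum_d\langle f_{s-1},\tau_df_{s-1}\rangle=1$, we get $\EE\|f_s\|^2\le\frac12\EE\|f_{s-1}\|^2+\nu/n$. Hence $\EE\|f_k\|^2\le2^{-k}+2\nu/n\le3\nu/n$. The same bound holds for the mass function $\tilde f$ built from the last $k$ pairs. Every value of the convolution $f_k*\tilde f$ is at most $\frac12(\|f_k\|^2+\|\tilde f\|^2)$, and the claim follows.
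\end{proof}

\begin{prop}\label{prop.gamma}
If $\G$ is typical and $v$ is reduced, then $\EE_\pi\log\gamma_{\pi v}=O(\mu\ell)$, uniformly in $\G$ and $v$.
\end{prop}
\begin{proof}
If $p$ has exponent $j$ in $\gamma_{\pi v}$, then at least $j/2$ integers $h\ge1$ satisfy $2h-1\le j$, and $p^h\mid s_1$ for each of them. Therefore
\[
\log\gamma_{\pi v}\le2\sum_{p^h\mid s_1}(\log p)\,1_{\{p^{2h-1}\mid(\pi v)^T\zeta\}} .
\]
For $p^h\mid s_1$, the element $\zeta/p^h\in\Gamma$ has order $p^h$. By T3 and Lemma \ref{lem.perm}, the expectation is at most
\[
6\sum_{p^h\mid s_1}\Big(\frac\mu n+\frac{8\gcd(p^h,a+n)}{p^h}\Big)\log p .
\]
The first term contributes $6(\mu/n)\log s_1\le12\mu\ell$ by \eqref{eq.det}. The second contributes at most $48$ times
\[
\log(a+n)+\sum_{p\mid s_1}\frac{\log p}{p-1}.
\]
In the last sum, the primes $p\le n$ give $O(\ell^2)$, and the others give at most $(\log s_1)/n\le2\ell$.
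\end{proof}

\subsection{Toggling an Edge}
It remains to bound $s_2$. The idea is that toggling an edge tends to decrease $\Delta$ when $s_2$ is large, yet it preserves the distribution of a random graph.

\begin{lem}\label{lem.toggle}
Let $\G,\G'\in\GG$ differ exactly in the edge $\{i,j\}$, and let $\delta=e_i-e_j$. Mark the quantities of $\G'$ by a dash. Then
\[
s_2'\Delta'\le b\,\gamma_\delta^2\,\Delta .
\]
\end{lem}
\begin{proof}
We have $M'=M\pm b\delta\delta^T$, so $K'_\delta=K_\delta$. This group is annihilated by $s_1$. The quotient $\Gamma'/K_\delta$ embeds in $\Q/\Z$, so it is cyclic. Hence $s_1\Gamma'$ is cyclic, which implies $s_2'\mid s_1$. The group $W=\{z\in\Gamma':s_1z=0\}$ therefore has order
\[
|W|=\prod_l\gcd(s_l',s_1)\ge s_2'\Delta' .
\]
For $z\in W$ we have $\zeta^TMz=0$, because $M\zeta\in s_1\Z^n$. Thus
\[
0=\zeta^TM'z=\pm b(\delta^T\zeta)(\delta^Tz).
\]
So $\delta^Tz$ is annihilated by $\gcd(s_1,b\delta^T\zeta)\le b\gamma_\delta$, and it takes at most $b\gamma_\delta$ values on $W$. It follows that $|W|\le b\gamma_\delta|K_\delta|$, and Lemma \ref{lem.K} finishes the proof.
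\end{proof}

\begin{prop}\label{prop.s2}
For a random graph $\G$, we have $\EE[\log s_2;\,\G\text{ typical}]=O(\mu\ell)$.
\end{prop}
\begin{proof}
Let $\delta=\pi(e_1-e_2)$ with $\pi$ independent of $\G$, and obtain $\G'$ by toggling the corresponding edge. The pairs $(\G,\G')$ and $(\G',\G)$ have the same distribution. If $A$ is the event that both graphs are typical, then $\EE[\log\Delta';A]=\EE[\log\Delta;A]$. The vector $e_1-e_2$ is reduced, so Lemma \ref{lem.toggle} and Proposition \ref{prop.gamma} give
\[
\EE[\log s_2';A]\le\log b+2\EE[\log\gamma_\delta;A]=O(\mu\ell).
\]
The event that $\G'$ is typical and $\G$ is not adds at most $2n\ell\cdot n^{-2}$, by \eqref{eq.det} and Proposition \ref{prop.typical}.
\end{proof}

\section{Arbitrary Inputs for Network Detection}\label{sec.main}
We can now solve Problem \ref{prob.input}. In fact, each neighborhood is determined by one row of \eqref{eq.linear}.

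\begin{thm}\label{thm.main}
Under Assumption \ref{as}, there is $n_0=n_0(a,b)$ such that the following holds for all $n\ge n_0$ and all $\w\in\R^n\setminus\R\one$. With probability at least $1-n^{-1/7}$, a random graph $\G$ lies in $\GG$, and its output $\y=\y_\G$ has these properties:
\begin{itemize}
\item[i)] For every $i$, the neighborhood of $i$ is the only set $S\subseteq\V\setminus\{i\}$ (the only nonempty one, if $a=0$) with
\begin{align}\label{eq.subset}
b\sum_{j\in S}(\y_i-\y_j)=\hat\w_i-a\y_i .
\end{align}
\item[ii)] The input $\w$ indicates $\G$.
\end{itemize}
\end{thm}
\begin{proof}
We first replace $\w$ by an integer vector. Choose a $\Q$-linear map $\R\to\Q$ that does not vanish on all entries of $\w-\w_1\one$. Apply it entrywise, and rescale the result to an integer vector $v$ whose entries have greatest common divisor $1$. Since $v_1=0$, the vector $v$ is reduced. Every $z\in\Q^n$ orthogonal to both $\one$ and $\w$ is orthogonal to $v$.

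The true neighborhood satisfies \eqref{eq.subset} by \eqref{eq.linear}. Suppose that $\G$ is typical and that i) fails for some $i$ and $S$. Define $u,z$ by \eqref{eq.u}. Then $u^T\y=0$ and $z=X_\G u\perp\one$, so $\w^Tz=u^TX_\G\w=0$. Hence the class of $z$ lies in $K_v$. By Proposition \ref{prop.short}, $K_v$ contains an element of order larger than $Q$.

Relabeling the vertices preserves typicality and the distribution of $\G$. So the probability that $\G$ is typical and $K_v$ has such an element does not change when $v$ is replaced by $\pi v$, with $\pi$ independent of $\G$. By Lemma \ref{lem.K}, Markov's inequality and Propositions \ref{prop.gamma} and \ref{prop.s2}, this probability is at most
\[
\frac{\EE[\log(s_2\gamma_{\pi v});\,\G\text{ typical}]}{\log Q}=O(n^{-0.15}\ell^2).
\]
After adding $n^{-2}$ for the graphs that are not typical, the total is below $n^{-1/7}$ for large $n$. None of these bounds depends on $\w$.

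Finally, suppose that i) holds and $\y_\HH=\y_\G$ for some $\HH\in\GG$. The neighborhoods in $\HH$ solve \eqref{eq.subset}, and they are nonempty if $a=0$. Thus $\HH=\G$.
\end{proof}

\begin{rem}
Part i) reduces reconstruction to $n$ subset-sum problems. The method of \cite{HS} solves them in $O(n^22^{n/2})$ arithmetic operations and comparisons, so no table of all $2^{\binom n2}$ graphs is needed.
\end{rem}

The matrices $X_\G-X_\HH$ and $M_\G^{-1}-M_\HH^{-1}$ agree on $\one^\perp$ and both vanish on $\one$. By \eqref{eq.det},
\begin{align}\label{eq.D}
D_{\G,\HH}=\det M_\G\,\det M_\HH\,(X_\G-X_\HH)
\end{align}
is therefore an integer matrix with entries bounded by $2n^{4n}$.

\begin{rem}
For an integer input such as $e_1$, \eqref{eq.D} shows that distinct outputs are at least $n^{-4n}$ apart. So $O(n\log n)$ binary places per output suffice for part ii).
\end{rem}

The symmetry of $X_\G$ turns one actuator into one sensor, which solves Problem \ref{prob.sensor}.

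\begin{thm}\label{thm.sensor}
Let Assumption \ref{as} hold and let $n$ be large. Suppose that $\w=[1,R,\dots,R^{n-1}]^T$ for an integer $R\ge n^{5n}$, or that the entries of $\w$ are linearly independent over $\Q$. Fix an agent $i$. With probability at least $1-n^{-1/7}$, a random graph $\G$ lies in $\GG$ and
\[
(\y_\HH)_i\ne(\y_\G)_i\quad\text{for all }\HH\in\GG\setminus\{\G\}.
\]
With probability at least $1-n^{-1/14}$, this holds simultaneously for all but at most $n^{13/14}$ agents.
\end{thm}
\begin{proof}
If $(\y_\HH)_i=(\y_\G)_i$, then the $i$-th row of $D_{\G,\HH}$ is orthogonal to $\w$. This forces the row to vanish. In the first case, the reason is that $R$ is not a root of any nonzero integer polynomial with coefficients bounded by $R-1$. In the second case it is immediate. By symmetry, $X_\HH e_i=X_\G e_i$. The first claim now follows from Theorem \ref{thm.main} for the input $e_i$. The second follows from Markov's inequality.
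\end{proof}

A random input with a density almost surely has entries that are linearly independent over $\Q$. Theorem \ref{thm.sensor} thus covers both kinds of indication vectors in \cite{SZ}.

Next, let $r_{ij}=(e_i-e_j)^TL^\dagger(e_i-e_j)$ be the effective resistance between $i$ and $j$ in a connected graph.

\begin{cor}
For large $n$, all but an $n^{-1/7}$ fraction of the graphs are connected and are determined, among connected unweighted graphs on $\V$, by the $2n-3$ resistances of the pairs meeting $\{1,2\}$. Any scheme of resistance queries that determines half of all graphs needs $\Omega(n/\log n)$ queries, even if it is adaptive.
\end{cor}
\begin{proof}
Take $a=0$ and $\y=L^\dagger(e_1-e_2)$. Then
\[
r_{2j}-r_{1j}=2\y_j+L^\dagger_{22}-L^\dagger_{11}.
\]
As $\y\perp\one$, the given resistances determine $\y$, and Theorem \ref{thm.main} applies. By \eqref{eq.det}, a query has at most $n^{5n}$ possible answers. So $k$ queries determine at most $n^{5nk}$ graphs.
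\end{proof}

The result also passes to nonlinear networks under small inputs.

\begin{cor}
In \eqref{eq.nonlinear}, let $k^{-1}$ and the odd function $g$ be continuously differentiable and strictly increasing, with $k^{-1}(0)=0$. Suppose that $a=(k^{-1})'(0)$ and $b=g'(0)$ are positive with rational ratio. For large $n$ and each $\w\notin\R\one$, there is $\epsilon_0>0$ with the following property. If $0<|\epsilon|<\epsilon_0$, then the steady-state under $\epsilon\w$ distinguishes all but an $n^{-1/7}$ fraction of the graphs from every other graph.
\end{cor}
\begin{proof}
By strict monotonicity, \eqref{eq.nonlinear} has at most one solution. By the inverse function theorem, the solution for the input $\epsilon\w$ exists for small $\epsilon$ and equals $\epsilon X_\G\w+o(\epsilon)$. There are finitely many pairs of graphs, so Theorem \ref{thm.main} gives the claim.
\end{proof}

This includes the neural network of \cite{SZ} with a common time constant $\tau$ and rational $\tau b$, where $k^{-1}(\y)=\tanh^{-1}(\y)/\tau$.

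\section{Case Study: Five Agents}\label{sec.case}
The theorems are asymptotic, but the mechanism can be seen by hand. Take $a=b=1$ and the graph with edges $12,13,23,34,45$. The input $e_1$ gives
\[
\y=\tfrac1{104}[49,\,23,\,20,\,8,\,4]^T .
\]
After multiplication by $104$, the equations \eqref{eq.subset} become the following subset-sum problems.
\begin{center}
\begin{tabular}{c|c|c|c}
$i$ & $104(\y_i-\y_j)$, $j\ne i$ & target & $S$\\ \hline
1 & $26,\ 29,\ 41,\ 45$ & $55$ & $\{2,3\}$\\
2 & $-26,\ 3,\ 15,\ 19$ & $-23$ & $\{1,3\}$\\
3 & $-29,\ -3,\ 12,\ 16$ & $-20$ & $\{1,2,4\}$\\
4 & $-41,\ -15,\ -12,\ 4$ & $-8$ & $\{3,5\}$\\
5 & $-45,\ -19,\ -16,\ -4$ & $-4$ & $\{4\}$
\end{tabular}
\end{center}
Each has exactly one solution, so $e_1$ indicates the graph. By the proof of Theorem \ref{thm.sensor}, agent $1$ can also find the graph alone under a suitable input. In contrast, the input $e_5$ gives $\y_1=\y_2$ and cannot detect the edge $12$.

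\section{Conclusion}
For identical linear agents with a fixed rational gain ratio, the inputs that indicate almost every unweighted graph are exactly the non-uniform ones. With exact measurements, one actuator suffices if all agents are measured, and one sensor suffices if all agents are driven. These are results on identifiability for large dense graphs. Our decoder takes exponential time, and the error tolerance we guarantee is only $n^{-O(n)}$. We do not know whether the response to $e_1$ can be decoded in polynomial time, or whether the failure probability is exponentially small.

\appendix
We prove Proposition \ref{prop.typical} through three lemmas. For $q\ge2$, call $\xi\in\Z_q^n$ a \emph{$q$-mode} of $\G$ if $(aI+bL)\xi$ is constant and $\xi$ is non-constant modulo each prime dividing $q$.

\begin{lem}\label{lem.mode}
If a $q$-mode exists, then $\gcd(q,b)=1$. If $z\in\Gamma$ has order $t$ and spread $q$, then $t\mid q(a+n)$. If moreover $q\ge2$, then $\xi=q(z-z_1\one)$, computed from any rational lift of $z$, is a $q$-mode.
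\end{lem}
\begin{proof}
If $p$ divides both $q$ and $b$, then $p\nmid a$ and $a\xi$ is constant modulo $p$, which is impossible for a mode. Next, $qz$ is a constant vector in $\Gamma$, so it is annihilated by $a+n$. Finally, $M\xi=qMz-qz_1(a+n)\one$ is constant modulo $q$, and hence so is $(aI+bL)\xi$. The differences of the entries of $\xi$ generate $\Z_q$, by the definition of the spread.
\end{proof}

The next lemma shows that modes avoid any prescribed set of small density.

\begin{lem}\label{lem.count}
Let $2\le q\le Q$, $m=\lceil2\cdot10^6\log(qn)\rceil$ and $\mathcal Z\subseteq\Z_q^n$. A random graph has a $q$-mode in $\mathcal Z$ with probability at most
\[
e^{-n/2}+3q^{2m+1}|\mathcal Z|/q^n .
\]
\end{lem}
\begin{proof}
We may assume $\gcd(q,b)=1$. Note that $m\log(qn)=o(n)$, uniformly in $q\le Q$. In this proof, $\|x\|$ is the distance from $x$ to the nearest integer.

\emph{Step 1: Sparse vectors.}
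Call $\xi$ \emph{sparse} if, for some $p\mid q$, it is constant modulo $p$ outside a set $S$ of $2m$ vertices. A sparse $q$-mode reduces to a $p$-mode, with $(aI+bL)\xi\equiv\lambda\one$ for some $\lambda\in\Z_p$. There are at most $n^{2m}q^{2m+3}=e^{o(n)}$ choices of $p$, $S$, $\lambda$ and the reduction of $\xi$. For each choice, some $j\in S$ has an entry different from the common value. Given all other edges, the equations outside $S$ force the $n-2m$ indicators $\chi_{ij}$, $i\notin S$. So a sparse mode exists with probability at most $e^{o(n)}2^{-n}$.

\emph{Step 2: The probability for one vector.}
Fix $\xi$, and $s$ disjoint pairs of vertices with union $S$. Let $d_1,\dots,d_s$ be the differences of $\xi$ across these pairs. For $\theta\in\Z_q$, define
\[
F(\theta)=\exp\Big(-\sum_{l=1}^s\|\theta d_l/q\|^2\Big),\qquad\Phi=\sum_{\theta\ne0}F(\theta).
\]
For $i\notin S$, the sums $Y_i=\sum_{j\in S}\chi_{ij}(\xi_i-\xi_j)$ are independent. The Fourier coefficient of $Y_i$ at $\theta$ has modulus
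\[
\prod_{j\in S}|\cos(\pi\theta(\xi_i-\xi_j)/q)|\le F(\theta),
\]
because $|\cos\pi x|\le e^{-2\|x\|^2}$ and $\|x-x'\|^2\le2\|x\|^2+2\|x'\|^2$. So $Y_i$ takes each value with probability at most $(1+\Phi)/q\le1$. Given $\lambda\in\Z_q$ and all edges not joining $S$ to its complement, the equation $(aI+bL)\xi=\lambda\one$ prescribes every $Y_i$. Hence
\begin{align}\label{eq.one}
\PP(\xi\text{ is a $q$-mode})\le q\big((1+\Phi)/q\big)^{n-2s}.
\end{align}

\emph{Step 3: Choosing the pairs.}
Let $\eta=10^{-6}$ and
\[
T=\Big\{d\in\Z_q:\sum_{\theta\ne0}F(\theta)\|\theta d/q\|^2\le\eta\Phi\Big\}.
\]
Start with no pairs, so that $\Phi=q-1$. As long as $\Phi>1/n$ and two unused vertices have a difference outside $T$, add them as a pair and update $F,\Phi,T$. Since $e^{-x}\le1-x/2$ on $[0,1]$, each step multiplies $\Phi$ by at most $1-\eta/2$. The process therefore stops with $s\le m$.

If it stops with $\Phi\le1/n$, then \eqref{eq.one} is at most $3q^{2m+1-n}$. Summing over $\mathcal Z$ gives the second term of the lemma. Otherwise, call $\xi$ \emph{stuck}. All differences of $\xi$ outside $S$ then lie in $T$.

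\emph{Step 4: Stuck vectors.}
Let $\xi$ be stuck and not sparse. Then $T$ is symmetric, contains $0$, and generates $\Z_q$. Let $T'$ be the set of sums of $60$ elements of $T$, and put
\[
\hat F(d)=\sum_{\theta\ne0}F(\theta)\cos(2\pi\theta d/q).
\]
Minkowski's inequality and $\cos2\pi x\ge1-20\|x\|^2$ show that
\[
\hat F(d)\ge(1-20\cdot60^2\eta)\Phi\ge\Phi/2,\qquad d\in T'.
\]
As $\sum_d\hat F(d)=0$, we have $T'\ne\Z_q$. As $F$ is even and $F\le1$, Parseval's identity gives $\sum_d\hat F(d)^2\le q\Phi$. Therefore
\[
|T'|\le\min(q,4q/\Phi)\le5q/(1+\Phi).
\]
The Cayley graph of $\Z_q$ generated by $T$ is connected, and its ball $T'$ of radius $60$ is a proper subset. So it has points $x_0,x_3,\dots,x_{57}$ at distances $0,3,\dots,57$ from zero. The $20$ sets $x_l+T$ are disjoint and lie in $T'$. Thus
\[
|T|(1+\Phi)/q\le1/4 .
\]

There are at most $(m+1)(nq)^{2m}$ choices of the pairs and the entries of $\xi$ on them. These determine $\Phi$ and $T$, and leave at most $q|T|^{n-2s-1}$ choices for the other entries. By \eqref{eq.one}, a stuck mode that is not sparse exists with probability at most
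\[
(m+1)(nq)^{2m}q^2\,4^{-(n-2m-1)}=e^{o(n)}4^{-n}.
\]
Together with Step 1, this is less than $e^{-n/2}$.
\end{proof}

For very large moduli there are too many vectors to count, and we argue differently. Put $Q_1=\exp(\ell^4)$.

\begin{lem}\label{lem.large}
With probability at least $1-n^{-3}$, a random graph either lies outside $\GG$, or has no $z\in\Gamma$ of prime-power order exceeding $Q_1$ and multiplicity at least $\mu$.
\end{lem}
\begin{proof}
Suppose that such a $z$ exists, with order a power of $p$. Passing to a multiple, we may assume that its order is the least power $t=p^h$ exceeding $Q_1$. Then $h\le2\ell^4$. Since $t>a+n$, Lemma \ref{lem.mode} shows that $p$ divides the spread, and hence $p\nmid b$. Fix a set $U$ of $\mu$ vertices. It suffices to bound by $3n^{-2\mu}$ the probability that some such $z$ is constant on $U$.

Let $P$ be the matrix whose columns are the indicator vector of $U$ and the vectors $e_j$, $j\notin U$. Put $N=P^TMP$, where $M=aI+bL+\one\one^T$ for any graph. Then $z=P\bar z$ with $N\bar z=0$. The matrix $N$ is determined by the edges outside $U$ and the numbers $\sigma_j=\sum_{v\in U}\chi_{vj}$, $j\notin U$. It is positive definite when $\G\in\GG$, and $\det N\le n^{2n}$ by Hadamard's inequality.

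\emph{Step 1: Two exceptional events.}
Let $B$ be the set of $j\notin U$ with $\sigma_j\notin[0.4\mu,0.6\mu]$. The $\sigma_j$ are independent, so Hoeffding's inequality gives
\[
\PP(|B|\ge\ell^2)\le(2ne^{-0.02\mu})^{\ell^2}\le n^{-2\mu}.
\]

Next, let $r=\lceil n^{0.34}\rceil$. Consider the event that $\det N\neq0$ and $N$ has corank $c\ge r$ modulo some prime $p\nmid b$. Then $p^r\mid\det N$, so $p\le e^{2n\ell/r}$. By symmetry, $N$ has a principal submatrix $N_{II}$ that is invertible modulo $p$ and whose complementary index set $C$ has size $c$. The rank condition gives
\[
N_{CC}\equiv N_{CI}N_{II}^{-1}N_{IC}\pmod p .
\]
At least $c-1$ indices in $C$ are vertices outside $U$. The edges between them do not affect the right-hand side, and $N_{jk}=1-b\chi_{jk}$ for two such vertices. So these edges are forced by the others. The event therefore has probability at most
\[
e^{2n\ell/r}\sum_{c\ge r}n^c\,2^{-\binom{c-1}2}\le e^{-r^2/5}\le n^{-2\mu}.
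\]

Now condition on the edges outside $U$ and on all $\sigma_j$. Assume that $N$ is positive definite and that neither exceptional event occurs. The prime $p$ must divide $\det N$, which leaves at most $3n\ell$ choices. Fix one with $p\nmid b$, and the corresponding $t=p^h$. The $p$-group
\[
W_0=\{P\bar z: N\bar z=0,\ t\bar z=0\}\subseteq(\Q/\Z)^n
\]
has order at most $p^{hr}$.

\emph{Step 2: Distinct subset sums.}
Let $z=P\bar z\in W_0$ have order $t$ and value $z_U$ on $U$. Write $x_j=z_U-z_j$. Choose a maximal set $S\subseteq\V\setminus(U\cup B)$ such that the subset sums of $(x_j)_{j\in S}$ are distinct. We claim that $|S|\ge\ell^2$.

By maximality, each $x_j$ with $j\notin U\cup B\cup S$ is a combination of $(x_l)_{l\in S}$ with coefficients in $\{0,\pm1\}$. Hence $\bar z=Ax$, where $x$ lists $z_U$ and $(x_j)_{j\in S\cup B}$, and $A$ is a $\{0,\pm1\}$-matrix. Its rows indexed by $U$ and $S\cup B$ form an invertible triangular matrix, so $A$ has full column rank. Thus $A^TNA$ is a positive definite integer matrix. Its diagonal entries are at most $n(a+bn)\le n^3$. From $A^TNAx=0$, its determinant annihilates $x$, and therefore $z$. If $|S|<\ell^2$, Hadamard's inequality gives $t\le n^{6\ell^2}<Q_1$, a contradiction.

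\emph{Step 3: Exposing the vertices of $U$.}
Let $k=\lfloor\mu/5\rfloor$, and fix distinct $v_1,\dots,v_k\in U$. Reveal their neighbors outside $U$ one vertex at a time, and put
\[
W_i=\{z\in W_{i-1}:(Mz)_{v_i}=0\}.
\]
For $z\in W_0$,
\[
(Mz)_{v_i}=az_U+\one^Tz+b\sum_{j\notin U}\chi_{v_ij}\,x_j ,
\]
so $W_i$ is determined after step $i$. Given the past, the indicators $\chi_{v_ij}$, $j\notin U$, are independent. Each equals $1$ with probability
\[
\frac{\sigma_j-\sum_{l<i}\chi_{v_lj}}{\mu-i+1},
\]
which lies in $[0.2,0.75]$ for $j\notin B$.

Call step $i$ a \emph{stall} if $W_{i-1}$ contains an element of order $t$ and $W_i=W_{i-1}$. Choose such an element before the step, and take its set $S$ from Step 2. Multiplication by $b$ keeps the subset sums distinct, since $p\nmid b$. So, given the other indicators, at most one value of $(\chi_{v_ij})_{j\in S}$ lets this element survive. The conditional probability of a stall is thus at most $0.8^{\ell^2}$.

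The group can shrink at most $hr\le k/2$ times. If $W_k$ contains an element of order $t$, there were therefore at least $k/2$ stalls. This has probability at most $2^k0.8^{\ell^2k/2}\le n^{-3\mu}$. Every $z\in\Gamma$ of order $t$ that is constant on $U$ lies in $W_k$. Summing over $p$ and adding the two exceptional events gives the bound $3n^{-2\mu}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.typical}]
By Hoeffding's inequality, T1 fails with probability $e^{-\Omega(n)}$.

A violation of T2 with spread $q$ gives, by Lemma \ref{lem.mode}, a $q$-mode with at least $0.9n$ entries among $\lfloor q/10\rfloor+1\le0.6q$ consecutive residues. By Hoeffding's inequality, such vectors have density at most $qe^{-0.18n}$ in $\Z_q^n$. Apply Lemma \ref{lem.count} and sum over $q\le Q$. The total is $e^{-\Omega(n)}$.

For T3, Lemma \ref{lem.large} covers the orders $t>Q_1$. Let $z$ have prime-power order $t\le Q_1$ and spread $q$. Then $t/\gcd(t,a+n)\le q\le Q_1$ by Lemma \ref{lem.mode}. If $q=1$, the bound in T3 exceeds $n$. Otherwise, a violation gives a $q$-mode of multiplicity at least $\nu=\lceil\mu+8n/q\rceil$. Such vectors have density at most
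\[
\binom n\nu q^{1-\nu}\le q(e/8)^\nu\le qe^{-\mu}.
\]
Here $q^{2m+2}=\exp(O(\ell^8))$. Lemma \ref{lem.count}, summed over $q\le Q_1$, therefore gives probability at most $e^{-\mu/2}$. All these failure probabilities add up to less than $n^{-2}$.
\end{proof}

\end{document}
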